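\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\tr}{tr}

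\title{Subexponential Tails Do Not Imply Sum-of-Squares Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Many efficient algorithms for robust learning need a sum-of-squares
(SoS) proof that the moments of the data are bounded. Such proofs exist, with
dimension-free constants, for all subgaussian distributions and all isotropic
log-concave distributions. Both classes have subexponential tails, and it has
been open whether subexponential tails alone suffice. We show that they do not.
For every even degree $t\ge4$, we construct an isotropic distribution on
$\RR^d$ whose one-dimensional marginals all have subexponential norm at most
$4$ and fourth moment at most $4$, but for which degree-$t$ SoS cannot certify a
fourth-moment bound below $\frac13(\log d)^{1/(26\log t)}$. Dimension-free
certificates fail for every higher even moment as well. They also fail for
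samples, even if a tenth of the points may be replaced and the center may be
chosen freely. For lognormal-type tails the lower bound rises to
$d^{c/\log\log d}$. The results are unconditional. The construction projects a
product of independent random vectors onto a space of matrices that are far
from rank one in a way that SoS cannot detect. Each factor nearly triples the
fourth moment seen by SoS. The factors have very different dimensions, so they
make the true moments grow over separate ranges of orders.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Moment bounds govern how well one can learn from contaminated data. Suppose
that a centered random vector $X\in\RR^d$ satisfies
\begin{equation}
  \EE\inner{X}{v}^m\le B^m\|v\|^m\qquad\text{for all }v\in\RR^d,
  \label{eq:moment}
\end{equation}
where $m$ is even. Then an unknown translation of $X$ can be estimated to error
$\mathcal O(B\varepsilon^{1-1/m})$ from samples of which an
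$\varepsilon$-fraction is corrupted. A covariance bound gives only
$\mathcal O(\sqrt\varepsilon)$. The better rate is attained in polynomial time,
for fixed $m$, when \eqref{eq:moment} has a constant-degree sum-of-squares
(SoS) proof \citep{hopkins2018mixture,kothari2018robust}. The moments are then
called \emph{certifiably bounded}. The same hypothesis underlies algorithms for
clustering mixtures and for robust regression \citep{klivans2018efficient}. The
scope of these algorithms thus depends on which distributions have certifiably
bounded moments.

Two general answers are known. The first is geometric.
\citet{kothari2018robust} derive certificates from a Poincar\'e inequality, and
\citet{storozhenko2026sos} obtains them with $B=\mathcal O(m)$ for every
isotropic log-concave distribution. The second uses only tails.
\citet{diakonikolas2025sos} prove that every subgaussian distribution is
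certifiable with $B=\mathcal O(\sqrt m)$. Their proof relies on Talagrand's
comparison theorem for subgaussian processes, and it leaves the following
question open.
\begin{quote}
  \emph{Does every subexponential distribution have certifiably bounded
  moments, with constants independent of the dimension?}
\end{quote}
Subexponential distributions are those that satisfy \eqref{eq:moment} with
$B=\mathcal O(m)$ for all $m$. They include all the classes just mentioned. A
positive answer would extend the SoS algorithms to any data with exponentially
decaying marginals.

We show that the answer is negative. It is negative already for the fourth
moment, and it stays so when the proof may have any constant degree.

\paragraph{Contributions.} We prove the following.
\begin{itemize}
  \item We give an explicit family of isotropic Gaussian mixtures. For each
    member we bound all true moments from above and the best degree-$t$
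    certificates from below (Theorem~\ref{thm:general}).
  \item The family contains distributions with subexponential norm at most $4$
    for which the best certified fourth-moment bound is at least
    $\frac13(\log d)^{1/(26\log t)}$ (Theorem~\ref{thm:main} and
    Corollary~\ref{cor:dimension}). This settles the question above.
  \item For heavier tails the gap is larger. It is at least
    $d^{c/\log\log d}$ for tails $\exp(-\log^\beta x)$ with any $\beta>1$, and
    at least $d^{c}$ when a fixed number of moments is bounded
    (Propositions~\ref{prop:beta} and~\ref{prop:finite}).
  \item Outlier removal does not restore certifiability. With high probability,
    the lower bound holds up to a constant factor for every data set that
    shares nine tenths of its points with a sample
    (Theorem~\ref{thm:samples}).
\end{itemize}

\paragraph{Organization.} Earlier work is discussed in
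Section~\ref{sec:related}. Section~\ref{sec:setup} defines certificates and our
distributions. Section~\ref{sec:results} states the lower bounds and explains
the mechanism behind them. All proofs are in the appendices.

\subsection{Related Work}
\label{sec:related}

\paragraph{Limits on certifying moments.}
The best constant in \eqref{eq:moment} is a $2\to m$ operator norm.
\citet{barak2012hypercontractivity} relate these norms to small-set expansion
and to optimization over separable quantum states. They prove hardness of
approximating the $2\to4$ norm under the exponential time hypothesis, and they
amplify gaps by tensor products. \citet{harrow2019limitations} obtain
unconditional SoS lower bounds for separable states and for the $2\to4$ norm.
These results do not give dimension-free tail bounds for the distribution.
\citet{hopkins2019hard} show, under the small-set expansion hypothesis, that
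certification is hard when a fixed finite number of moments is bounded. Their
result is conditional and covers all efficient algorithms. Ours is
unconditional, concerns SoS, and controls all moments at once.

\paragraph{Subspaces far from rank one.}
Deciding whether a space of matrices nearly contains a rank-one matrix is a form
of the best separable state problem \citep{barak2017quantum}. We build such a
space from the knapsack lower bound of \citet{grigoriev2001complexity} and
\citet{laurent2003lower}. To push it far from rank one we use two ideas from
quantum information. Operators near the identity are separable
\citep{gurvits2002largest}, and separable tests obey parallel repetition
\citep{harrow2013testing}; see \citet{lancien2017flexible} for related
repetition bounds. We include short proofs of the versions we need. The new
step is to combine many such spaces, at separated scales, into one distribution
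with exponential tails.

\paragraph{Tail classes.}
Our distributions resemble Gaussian chaoses, whose moments are governed by
operator-type norms of the coefficient tensor \citep{latala2006estimates}. The
constants in those estimates depend on the order of the chaos. We need bounds
uniform in the order, so we argue directly. The Orlicz classes that we use for
lognormal-type tails are due to \citet{chamakh2021orlicz}.

\section{Problem Setup}
\label{sec:setup}

\subsection{Notation}

The symbols $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ refer to the Euclidean
structure on vectors and the Frobenius structure on matrices. The operator norm
is $\|\cdot\|_\op$, and $\otimes$ is the Kronecker product. Logarithms are
natural. A random vector is \emph{isotropic} if it has mean zero and identity
covariance. For even $m$, the $m$-th moment of a standard Gaussian is
$(m-1)!!=1\cdot3\cdots(m-1)$.

For a convex increasing function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$, the
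Orlicz norm of a random vector is
\[
  \|X\|_\Psi:=\sup_{\|v\|=1}\ \inf\bigl\{K>0:\ \EE\,\Psi(|\inner{X}{v}|/K)\le1\bigr\}.
\]
With $\psi_\alpha(x):=\exp(x^\alpha)-1$, the subgaussian norm is
$\|X\|_{\psi_2}$ and the subexponential norm is $\|X\|_{\psi_1}$.

\subsection{Sum-of-Squares Certificates}

Throughout, $t\ge4$ is an even integer.

\begin{definition}[Certified moment bound]
  \label{def:sos}
  For even $m\le t$, let $\sos_{m,t}(X)$ be the infimum of all $K$ for which
  there is a polynomial identity
  \begin{equation}
    K-\EE\inner{X}{v}^m=\sum_{i\ge1}q_i(v)^2+(\|v\|^2-1)\,q_0(v),
    \label{eq:certificate}
  \end{equation}
  where $\deg q_i\le t/2$ for $i\ge1$ and $\deg q_0\le t-2$.
\end{definition}

If $B^m\|v\|^m-\EE\inner{X}{v}^m$ is a sum of squares, then
$\sos_{m,t}(X)\le B^m$ for all $t\ge m$. Lower bounds on $\sos_{m,t}$ therefore
also rule out certificates of this more restrictive kind, which is the kind
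used by \citet{diakonikolas2025sos}.

A \emph{degree-$t$ pseudo-expectation on the sphere} is a linear functional
$\tE$ on polynomials in $v$ of degree at most $t$ such that
\[
  \tE\,1=1,\qquad
  \tE\,q^2\ge0\ \ (\deg q\le t/2),\qquad
  \tE\bigl[(\|v\|^2-1)q\bigr]=0\ \ (\deg q\le t-2).
\]
Applying such a functional to \eqref{eq:certificate} gives
\begin{equation}
  \sos_{m,t}(X)\ge\EE\,\tE\inner{X}{v}^m .
  \label{eq:duality}
\end{equation}

\subsection{Projected Product Distributions}

We fix the parameters
\[
  r:=2t+1,\qquad \gamma:=r^{-11},
\]
so $r$ is odd and $r\ge9$. Let $\mathbf 1$ be the all-ones vector and define
\begin{equation}
  \cS:=\bigl\{W\in\RR^{r\times r}:\ W=W^\top,\ \ W_{11}=\dots=W_{rr},\ \ W\mathbf 1=0\bigr\}.
  \label{eq:S}
\end{equation}
This space contains $I-\mathbf 1\mathbf 1^\top/r$. It contains no rank-one
matrix, because such a matrix would yield $r$ signs that sum to zero. We write
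$P$ for the orthogonal projection onto $\cS$. The span of all Kronecker products
of $\ell$ elements of $\cS$ is denoted by $\cS^{\otimes\ell}$, and the
orthogonal projection onto it is $P^{\otimes\ell}$.

\begin{definition}[Projected product distribution]
  \label{def:X}
  Let $\ell_1,\dots,\ell_k$ be positive integers, called block lengths, and put
  \[
    n_j:=r^{\ell_j},\qquad \theta_j:=n_j^{-2\gamma},\qquad
    L:=\ell_1+\dots+\ell_k,\qquad \cH:=\cS^{\otimes L}.
  \]
  Let $d\ge r^{2L}$. Let $g_j$ be uniform on the sphere of radius $\sqrt{n_j}$
  in $\RR^{n_j}$, and let $G\in\RR^{r^L}$ and $G'\in\RR^{d-\dim\cH}$ be standard
  Gaussian vectors, all independent. Define
  \[
    g:=g_1\otimes\dots\otimes g_k,\qquad
    X:=\bigl(P^{\otimes L}(Gg^\top),\,G'\bigr)\in\cH\oplus\RR^{d-\dim\cH}\cong\RR^d .
  \]
\end{definition}

Given $g$, the vector $X$ is a centered Gaussian. In particular $X$ and $-X$
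have the same law. The component $G'$ serves only to reach the dimension $d$.

\section{Main Results}
\label{sec:results}

\subsection{Lower Bound for Subexponential Distributions}

We begin with bounds that hold for any block lengths.

\begin{theorem}
  \label{thm:general}
  The vector $X$ of Definition~\ref{def:X} is isotropic and has the following
  properties.
  \begin{enumerate}
    \item[(i)] For every unit vector $v$ and integer $p\ge1$,
      \[
        \EE\inner{X}{v}^{2p}\le(2p-1)!!\,\prod_{j=1}^k h_j(p)^p,
        \qquad h_j(p):=\min\{1+\theta_j(p-1),\ \theta_jn_j\}.
      \]
    \item[(ii)] There is a degree-$t$ pseudo-expectation on the sphere such
      that, for every even $m\le t$,
      \[
        \EE\,\tE\inner{X}{v}^m=(m-1)!!\,\prod_{j=1}^k\kappa_m(n_j),
        \qquad \kappa_m(n):=\frac{(m-1)!!}{\prod_{i=0}^{m/2-1}(1+2i/n)} .
      \]
  \end{enumerate}
\end{theorem}

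To see why the two parts differ, note that a direction $V\in\cH$ is a matrix
and that $\inner{X}{V}=G^\top Vg$. If $V$ were a Kronecker product of rank-one
matrices, this marginal would be a product of $k+1$ independent, nearly Gaussian
variables, with fourth moment about $3^{k+1}$. Degree-$t$ SoS cannot exclude
such a $V$, and this gives (ii). In fact every matrix in $\cS^{\otimes\ell_j}$
has its Frobenius norm spread over many singular values. The conditional
variance $\|Vg\|^2$ therefore concentrates, and this gives (i).

The factor $h_j(p)$ stays near $1$ until $p\approx1/\theta_j$. It then grows
linearly until $p\approx n_j$, and is constant afterwards. If these ranges of
growth are far apart for different $j$, only one factor grows at a time. The
product is then at most linear in $p$, whatever the number of blocks. By
contrast, every block contributes fully to (ii). This leads to our main result.

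\begin{theorem}
  \label{thm:main}
  Let $k,s\ge1$ be integers and let $d\ge\exp(s\,t^{26k})$. With block lengths
  $\ell_j:=s(4r^{11})^j$, Definition~\ref{def:X} gives an isotropic vector
  $X\in\RR^d$ such that
  \begin{equation}
    \EE\inner{X}{v}^{2p}\le(2p-1)!!\,\bigl(1+9^{-s}(p-1)^{1-\gamma}\bigr)^p
    \label{eq:true}
  \end{equation}
  for every unit vector $v$ and integer $p\ge1$. In particular
  $\|X\|_{\psi_1}\le4$. Nevertheless,
  \begin{equation}
    \sos_{m,t}(X)\ge\bigl((m-1)!!\bigr)^k
    \qquad\text{for every even $m$ with }4\le m\le t.
    \label{eq:false}
  \end{equation}
\end{theorem}

Since $k$ is arbitrary, no function of $m$, $t$ and $\|X\|_{\psi_1}$ bounds
$\sos_{m,t}(X)$. Taking $k$ as large as the dimension allows gives a
quantitative form.

\begin{corollary}
  \label{cor:dimension}
  For every $d\ge3$ there is an isotropic vector $X\in\RR^d$ with
  \[
    \|X\|_{\psi_1}\le4,\qquad
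    \sup_{\|v\|=1}\EE\inner{X}{v}^4\le4,\qquad
    \sos_{4,t}(X)\ge\tfrac13(\log d)^{1/(26\log t)} .
  \]
\end{corollary}

The degree may depend on $d$ here. The lower bound tends to infinity whenever
$t=(\log d)^{o(1)}$.

\begin{remark}
  \label{rem:lighter}
  The bound \eqref{eq:true} is stronger than subexponentiality in two ways. For
  large $s$, any prescribed number of moments exceeds the Gaussian values by an
  arbitrarily small factor. Also, the $L^{2p}$ norm of each marginal is at most
  $\sqrt2\,p^{1-\gamma/2}$. Thus $\|X\|_{\psi_\alpha}$ is bounded by an absolute
  constant for $\alpha=2/(2-\gamma)$, which is slightly larger than $1$ and
  depends only on $t$.
\end{remark}

\subsection{Heavier Tails}

Separating the scales is expensive, since only about $\log\log d$ blocks fit
into dimension $d$. Heavier tails allow blocks of equal length, and hence many
more of them. For $\beta>1$ let $\Psi_\beta(x):=\exp((\log(1+x))^\beta)-1$. A
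bound on $\|X\|_{\Psi_\beta}$ controls all moments, and $\beta=2$ corresponds to
tails of lognormal type.

\begin{proposition}
  \label{prop:beta}
  For every $\beta>1$ there are $C_\beta<\infty$ and $c=c(\beta,t)>0$ such that,
  for all sufficiently large $d$, some isotropic $X\in\RR^d$ satisfies
  $\|X\|_{\Psi_\beta}\le C_\beta$ and $\sos_{4,t}(X)\ge d^{\,c/\log\log d}$.
\end{proposition}

\begin{proposition}
  \label{prop:finite}
  For every integer $q\ge2$ there is $c=c(q,t)>0$ such that, for all
  sufficiently large $d$, some isotropic $Y\in\RR^d$ satisfies
  $\sos_{4,t}(Y)\ge d^{\,c}$ and $\EE\inner{Y}{v}^{2p}\le2^p(2p-1)!!$ for all
  unit vectors $v$ and all integers $1\le p\le q$.
\end{proposition}

Table~\ref{tab:summary} places these bounds beside the known positive results.

\begin{table}[!ht]
  \caption{Worst-case value of $\sos_{4,t}$ over isotropic distributions on
  $\RR^d$, for fixed $t$. The true fourth moment is $\mathcal O(1)$ in every row.}
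  \label{tab:summary}
  \begin{center}
    \small
    \begin{tabular}{lll}
      \toprule
      Assumption & Certified fourth moment & Reference \\
      \midrule
      $\|X\|_{\psi_2}=\mathcal O(1)$ & $\mathcal O(1)$ & \citet{diakonikolas2025sos} \\
      Log-concave & $\mathcal O(1)$ & \citet{storozhenko2026sos} \\
      $\|X\|_{\psi_1}=\mathcal O(1)$ & at least $(\log d)^{c}$ & Corollary~\ref{cor:dimension} \\
      $\|X\|_{\Psi_\beta}=\mathcal O(1)$ & at least $d^{\,c/\log\log d}$ & Proposition~\ref{prop:beta} \\
      $2q$ bounded moments & at least $d^{\,c}$ & Proposition~\ref{prop:finite} \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\subsection{Samples and Outlier Removal}

SoS algorithms for robust estimation typically search for a data set that
agrees with most of the input and has certifiably bounded central moments. One
might hope that the failure in Theorem~\ref{thm:main} comes from rare points,
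which such a search could discard. The next theorem excludes this.

\begin{theorem}
  \label{thm:samples}
  Let $N$ be even and let $X_1,\dots,X_N$ be independent copies of the vector in
  Theorem~\ref{thm:main}. With probability at least $1-e^{-N/400}$, the
  following holds for all $\mu\in\RR^d$ and all $y_1,\dots,y_N\in\RR^d$ with
  $y_i=X_i$ for at least $0.9N$ indices. If $Y$ is uniform on the list
  $y_1,\dots,y_N$, then
  \[
    \sos_{4,t}(Y-\mu)\ge3^k/80 .
  \]
\end{theorem}

In contrast, the law of large numbers and \eqref{eq:true} show that the true
fourth moments of the sample are eventually below $4$ in every unit direction.
The reason for the theorem is that $\tE\inner{X}{v}^4$, viewed as a function of
$X$, is concentrated around its mean. The large certified moment is thus
carried by typical points.

\section{Conclusion}

Exponential tails in every direction do not yield dimension-free SoS bounds on
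any even moment above the second, at any constant degree. The certifiability
theorem for subgaussian distributions therefore has no subexponential analogue,
and the theorem for log-concave distributions needs more than their tail decay.

Several questions remain. Our examples reach $\psi_\alpha$ tails only for
$\alpha$ slightly above $1$, so most of the range $1<\alpha<2$ is undecided. We
have not optimized constants, and the dimensions involved are very large. We do
not know whether a polylogarithmic bound can always be certified for
subexponential distributions. Finally, our lower bounds concern SoS
certificates. They do not exclude other efficient methods for robust estimation
under subexponential tails.

\clearpage
\appendix
\section*{Appendix}

Appendix~\ref{app:general} records known tools.
Appendices~\ref{app:subspace} and~\ref{app:moments} establish the properties of
the spaces $\cS^{\otimes\ell}$. Appendices~\ref{app:main}--\ref{app:samples}
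prove the results of Section~\ref{sec:results}.

\section{General Lemmas}
\label{app:general}

Define numbers $a_0,\dots,a_r$ by $a_0=1$, by $a_j=0$ for odd $j$, and by
\begin{equation}
  a_{j+1}=-\frac{j}{r-j}\,a_{j-1}\qquad\text{for odd }j\le r-2 .
  \label{eq:recursion}
\end{equation}
The next statement is the only non-elementary result that we use without proof.
See also \citet{kunisky2022spectrum}.

\begin{lemma}[\citealp{grigoriev2001complexity,laurent2003lower}]
  \label{lem:GL}
  Let $r$ be odd. The matrix $(a_{|S\triangle T|})_{S,T}$, indexed by the
  subsets of $\{1,\dots,r\}$ of size at most $(r-1)/2$, is positive
  semidefinite.
\end{lemma}

For $\sigma\in\{\pm1\}^r$ write $\sigma_S:=\prod_{i\in S}\sigma_i$. Let $\nu$ be
the signed measure on $\{\pm1\}^r$ with masses
$\nu(\sigma):=2^{-r}\sum_Sa_{|S|}\sigma_S$. Then
$\int\sigma_S\,d\nu=a_{|S|}$, and $\nu$ has total mass one.

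\begin{lemma}
  \label{lem:nu}
  The signed measure $\nu$ has the following properties.
  \begin{enumerate}
    \item[(i)] If a real polynomial $f(\sigma^{(1)},\dots,\sigma^{(M)})$ has
      degree at most $t$ in each $\sigma^{(i)}$, then
      $\int f^2\,d\nu^{\otimes M}\ge0$.
    \item[(ii)] If $f$ has degree at most $2t-1$, then
      $\int\inner{\sigma}{\mathbf 1}f(\sigma)\,d\nu=0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  On the cube we may take $f$ multilinear, without raising any degree. Since
  $t=(r-1)/2$, the integral in (i) is a quadratic form in the coefficients of
  $f$ whose matrix is the $M$-th Kronecker power of the matrix in
  Lemma~\ref{lem:GL}. For (ii), let $|S|=j\le r-2$. If $j$ is even,
  $\inner{\sigma}{\mathbf 1}\sigma_S$ is a sum of odd monomials and has integral
  zero. If $j$ is odd, its integral is $ja_{j-1}+(r-j)a_{j+1}$, which vanishes
  by \eqref{eq:recursion}.
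\end{proof}

An operator on $\CC^r\otimes\CC^r$ is \emph{separable} if it is a finite sum
$\sum_\alpha A_\alpha\otimes B_\alpha$ with all $A_\alpha,B_\alpha$ positive
semidefinite. The following is a weak form of the theorem of
\citet{gurvits2002largest}.

\begin{lemma}
  \label{lem:separable}
  If $Q$ is an orthogonal projection on $\CC^r\otimes\CC^r$, then $I-Q/r^2$ is
  separable.
\end{lemma}

\begin{proof}
  The Hermitian operators on $\CC^r$ form a real Euclidean space of dimension
  $r^2$, whose tensor square is the space of Hermitian operators on
  $\CC^r\otimes\CC^r$. A singular value decomposition gives
  $Q=\sum_{\alpha=1}^{r^2}c_\alpha E_\alpha\otimes F_\alpha$, where
  $E_\alpha,F_\alpha$ are Hermitian of Frobenius norm one, $c_\alpha\ge0$, and
  $\sum_\alpha c_\alpha^2=\|Q\|^2\le r^2$. By Cauchy--Schwarz,
  $\sum_\alpha c_\alpha\le r^2$. Hence $I-Q/r^2$ is a convex combination of $I$
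  and the operators
  \[
    I-E_\alpha\otimes F_\alpha
    =\tfrac12(I+E_\alpha)\otimes(I-F_\alpha)+\tfrac12(I-E_\alpha)\otimes(I+F_\alpha).
  \]
  These are separable because $\|E_\alpha\|_\op,\|F_\alpha\|_\op\le1$.
\end{proof}

For an operator $M$ on $\CC^r\otimes\CC^r$, we let $M^{\otimes\ell}$ act on
$(\CC^r)^{\otimes\ell}\otimes(\CC^r)^{\otimes\ell}$, with the $i$-th copy of $M$
acting on the $i$-th factor of each side.

\begin{lemma}[\citealp{harrow2013testing}]
  \label{lem:repetition}
  Let $M$ be separable, and suppose that
  $\inner{x\otimes y}{M(x\otimes y)}\le\lambda$ for all unit $x,y\in\CC^r$. Then
  $\inner{x\otimes y}{M^{\otimes\ell}(x\otimes y)}\le\lambda^\ell$ for all unit
  $x,y\in(\CC^r)^{\otimes\ell}$.
\end{lemma}

\begin{proof}
  Write $M=\sum_\alpha A_\alpha\otimes B_\alpha$. For positive semidefinite
  $R,R'$ on $(\CC^r)^{\otimes\ell}$, put
  \[
    \Phi_\ell(R,R'):=\sum_{\alpha_1,\dots,\alpha_\ell}
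    \tr\bigl[(A_{\alpha_1}\otimes\dots\otimes A_{\alpha_\ell})R\bigr]\,
    \tr\bigl[(B_{\alpha_1}\otimes\dots\otimes B_{\alpha_\ell})R'\bigr].
  \]
  It suffices to show $\Phi_\ell(R,R')\le\lambda^\ell\tr R\,\tr R'$, and then to
  take $R=xx^*$ and $R'=yy^*$. For $\ell=1$, diagonalize $R$ and $R'$ and use
  the hypothesis. For $\ell>1$, fix $\alpha_2,\dots,\alpha_\ell$. The partial
  trace of $(I\otimes A_{\alpha_2}\otimes\dots\otimes A_{\alpha_\ell})R$ over
  the last $\ell-1$ factors is positive semidefinite, as is its analogue for
  $R'$. Apply the case $\ell=1$ to this pair and sum over
  $\alpha_2,\dots,\alpha_\ell$. This gives
  $\Phi_\ell(R,R')\le\lambda\,\Phi_{\ell-1}(\tr_1R,\tr_1R')$, where $\tr_1$ is
  the partial trace over the first factor. The claim follows by induction.
\end{proof}

Finally, let $z\in\RR^n$ be standard Gaussian. The vector $\xi:=\sqrt n\,z/\|z\|$
is uniform on the sphere of radius $\sqrt n$ and independent of $\|z\|$. The
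moments of the chi-squared distribution give, for every homogeneous polynomial
$f$ of degree $2p$,
\begin{equation}
  \EE f(\xi)=\frac{\EE f(z)}{\prod_{i=0}^{p-1}(1+2i/n)} .
  \label{eq:sphere}
\end{equation}

\section{The Matrix Spaces}
\label{app:subspace}

We first show that $\cS$ is separated from all rank-one matrices, including the
complex ones. We identify $x\otimes y$ with $xy^\top$ and extend $P$ linearly to
$\CC^{r\times r}$. It then projects orthogonally onto the complex solutions of
the equations in \eqref{eq:S}.

\begin{lemma}
  \label{lem:distance}
  For all unit $x,y\in\CC^r$, we have $\|(I-P)(xy^\top)\|\ge1/(8r^3)$.
\end{lemma}

\begin{proof}
  Put $V:=xy^\top$, $W:=PV$ and $\delta:=\|V-W\|$, and suppose that
  $\delta<1/(8r^3)$. Let $w$ be the common diagonal entry of $W$. The entries of
  $V$ and $W$ have modulus at most one, and corresponding entries differ by at
  most $\delta$. Since $V_{ij}V_{ji}=V_{ii}V_{jj}$ and $W$ is symmetric,
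  \begin{equation}
    |W_{ij}^2-w^2|\le4\delta\qquad\text{for all }i,j.
    \label{eq:minor}
  \end{equation}
  Hence $1-\delta^2=\|W\|^2\le r^2(|w|^2+4\delta)$, which gives
  $|w|^2\ge1/(2r^2)$.

  One of $|W_{1j}-w|$ and $|W_{1j}+w|$ is at least $|w|$. By \eqref{eq:minor},
  there are therefore signs $\sigma_j$ with
  $|W_{1j}-\sigma_jw|\le4\delta/|w|$. The first row of $W$ sums to zero, and
  $|\sum_j\sigma_j|\ge1$ because $r$ is odd. It follows that
  $|w|\le4\delta r/|w|$. Thus $|w|^2\le4\delta r<1/(2r^2)$, a contradiction.
\end{proof}

Tensor powers turn this small separation into a bound on the operator norm.

\begin{lemma}
  \label{lem:flat}
  Let $n=r^\ell$. Every $U\in\cS^{\otimes\ell}$ satisfies
  $\|U\|_\op^2\le n^{-2\gamma}\|U\|^2$.
\end{lemma}

\begin{proof}
  Let $M:=I-(I-P)/r^2$, which is separable by Lemma~\ref{lem:separable}. By
  Lemma~\ref{lem:distance}, it satisfies the hypothesis of
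  Lemma~\ref{lem:repetition} with $\lambda=1-1/(64r^8)$. Also
  $0\preceq P\preceq M$, so $P^{\otimes\ell}\preceq M^{\otimes\ell}$. For unit
  $x,y\in\RR^n$, we get
  \[
    (x^\top Uy)^2=\inner{U}{P^{\otimes\ell}(xy^\top)}^2
    \le\|U\|^2\,\inner{x\otimes y}{M^{\otimes\ell}(x\otimes y)}
    \le\|U\|^2e^{-\ell/(64r^8)} .
  \]
  Since $128\log r\le r^3$ for $r\ge9$, the exponential is at most
  $r^{-2\gamma\ell}$.
\end{proof}

In the other direction, $\cH$ appears to degree-$t$ SoS to contain rank-one
matrices. For $\sigma^{(1)},\dots,\sigma^{(L)}\in\{\pm1\}^r$, define the unit
vector
\[
  b:=r^{-L/2}\,\sigma^{(1)}\otimes\dots\otimes\sigma^{(L)}=b_1\otimes\dots\otimes b_k .
\]
Here $b_j\in\RR^{n_j}$ is the unit vector formed from the $\ell_j$ sign vectors
of the $j$-th block. For a polynomial $q$ on $\cH\oplus\RR^{d-\dim\cH}$ of
degree at most $t$, set
\begin{equation}
  \tE\,q:=\int q\bigl(P^{\otimes L}(bb^\top),\,0\bigr)\,d\nu^{\otimes L}.
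  \label{eq:pseudo}
\end{equation}

\begin{lemma}
  \label{lem:pseudo}
  For every polynomial $f$ on $\RR^{r^L\times r^L}$ of degree at most $t$,
  \begin{equation}
    \int f\bigl(P^{\otimes L}(bb^\top)\bigr)\,d\nu^{\otimes L}
    =\int f(bb^\top)\,d\nu^{\otimes L}.
    \label{eq:invisible}
  \end{equation}
  Moreover, \eqref{eq:pseudo} is a degree-$t$ pseudo-expectation on the sphere.
\end{lemma}

\begin{proof}
  Put $u(\sigma):=\sigma\sigma^\top/r$. The map $I-P$ vanishes on $\cS$. Each
  entry of $(I-P)W$ is therefore a fixed linear combination of the quantities
  $W_{ij}-W_{ji}$, $W_{ii}-W_{jj}$ and $(W\mathbf 1)_i$. At $W=u(\sigma)$ the
  first two vanish and the third equals
  $\sigma_i\inner{\sigma}{\mathbf 1}/r$. So, on the cube, each entry of $u-Pu$
  is $\inner{\sigma}{\mathbf 1}$ times a linear form.

  Let $1\le j\le t$. Expanding $(u-(u-Pu))^{\otimes j}$ shows that each entry of
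  $(Pu)^{\otimes j}-u^{\otimes j}$ is $\inner{\sigma}{\mathbf 1}$ times a
  polynomial of degree at most $2j-1$. Lemma~\ref{lem:nu}(ii) gives
  \[
    \int(Pu)^{\otimes j}\,d\nu=\int u^{\otimes j}\,d\nu .
  \]
  Now $bb^\top=\bigotimes_iu(\sigma^{(i)})$ and
  $P^{\otimes L}(bb^\top)=\bigotimes_iPu(\sigma^{(i)})$. Their $j$-th moment
  tensors under $\nu^{\otimes L}$ are the $L$-th tensor powers of the two sides
  above, up to the same reordering of indices. This proves
  \eqref{eq:invisible}.

  Clearly $\tE\,1=1$. If $\deg q\le t/2$, the integrand in \eqref{eq:pseudo} has
  degree at most $t$ in each $\sigma^{(i)}$, so $\tE\,q^2\ge0$ by
  Lemma~\ref{lem:nu}(i). If $\deg q\le t-2$, apply \eqref{eq:invisible} to
  $f(V):=(\|V\|^2-1)\,q(P^{\otimes L}V,0)$. Since $\|bb^\top\|=1$, we obtain
  $\tE[(\|v\|^2-1)q]=0$.
\end{proof}

\section{Moment Inequalities for Products of Spherical Vectors}
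\label{app:moments}

We use the notation of Definition~\ref{def:X} and Theorem~\ref{thm:general},
and we write $\|Z\|_{L^p}:=(\EE|Z|^p)^{1/p}$. The first lemma treats one block.
It loses no constant factor, which matters because we will multiply $k$ such
bounds.

\begin{lemma}
  \label{lem:block}
  For every $U\in\cS^{\otimes\ell_j}$ and integer $p\ge1$, we have
  $\bigl\|\,\|Ug_j\|^2\bigr\|_{L^p}\le h_j(p)\|U\|^2$.
\end{lemma}

\begin{proof}
  Assume that $\|U\|=1$ and put $R:=U^\top U$. Then $\tr R=1$, and
  $\|R\|_\op\le\theta_j$ by Lemma~\ref{lem:flat}. In particular
  $\|Ug_j\|^2\le\theta_jn_j$ always.

  For the other bound, let $z$ be standard Gaussian and put $T:=z^\top Rz$.
  Gaussian integration by parts and $R^2\preceq\theta_jR$ give, for $i\ge1$,
  \[
    \EE\,T^{i+1}=\EE\operatorname{div}(T^iRz)
    =\EE\,T^i+2i\,\EE\bigl[T^{i-1}z^\top R^2z\bigr]
    \le(1+2i\theta_j)\,\EE\,T^i .
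  \]
  Since $\EE\,T=1$, equation \eqref{eq:sphere} and the inequality of arithmetic
  and geometric means yield
  \[
    \EE\|Ug_j\|^{2p}\le\EE\,T^p\le\prod_{i=0}^{p-1}(1+2i\theta_j)
    \le\bigl(1+\theta_j(p-1)\bigr)^p. \qedhere
  \]
\end{proof}

The bounds multiply across blocks, even for matrices that are not Kronecker
products. The argument is the usual tensorization by Minkowski's inequality.

\begin{lemma}
  \label{lem:tensor}
  For every $V\in\cH$ and integer $p\ge1$, we have
  $\bigl\|\,\|Vg\|^2\bigr\|_{L^p}\le\|V\|^2\prod_{j=1}^kh_j(p)$.
\end{lemma}

\begin{proof}
  We use induction on $k$. The case $k=1$ is Lemma~\ref{lem:block}. Let
  $g':=g_2\otimes\dots\otimes g_k$, and slice $V$ in two ways:
  \[
    V=\sum_{a,c}V^{ac}\otimes e_ae_c^\top=\sum_{i,j}e_ie_j^\top\otimes V_{ij},
    \qquad V^{ac}\in\cS^{\otimes\ell_1},\quad V_{ij}\in\cS^{\otimes(L-\ell_1)} .
  \]
  Put $U_a:=\sum_cg'_cV^{ac}\in\cS^{\otimes\ell_1}$. The $(i,j)$ entry of $U_a$
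  is the $a$-th entry of $V_{ij}g'$. Thus
  \[
    \|Vg\|^2=\sum_a\|U_ag_1\|^2,\qquad
    \sum_a\|U_a\|^2=\sum_{i,j}\|V_{ij}g'\|^2 .
  \]
  Conditionally on $g'$, Minkowski's inequality and Lemma~\ref{lem:block} give
  \[
    \EE\bigl[\|Vg\|^{2p}\mid g'\bigr]^{1/p}\le h_1(p)\sum_{i,j}\|V_{ij}g'\|^2 .
  \]
  Take the $L^p$ norm over $g'$, and apply Minkowski's inequality and the
  induction hypothesis. The claim follows because
  $\sum_{i,j}\|V_{ij}\|^2=\|V\|^2$.
\end{proof}

\section{Proofs of the Main Results}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
  Write a unit vector as $v=(V,v')$ with $V\in\cH$. Then
  $\inner{X}{v}=G^\top Vg+\inner{G'}{v'}$. Given $g$, this is a centered
  Gaussian with variance
  \[
    S_v:=\|Vg\|^2+\|v'\|^2 .
  \]
  Since $\EE\,gg^\top=I$, we have $\EE S_v=1$, so $X$ is isotropic. Each
  $h_j(p)$ is at least one. Lemma~\ref{lem:tensor} therefore gives
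  \begin{equation}
    \|S_v\|_{L^p}\le\prod_{j=1}^kh_j(p).
    \label{eq:variance}
  \end{equation}
  Part (i) follows from $\EE\inner{X}{v}^{2p}=(2p-1)!!\,\EE S_v^p$.

  For (ii), take the pseudo-expectation \eqref{eq:pseudo}. For fixed $G$ and
  $g$, apply \eqref{eq:invisible} to $f(V)=\inner{Gg^\top}{V}^m$. This gives
  \begin{equation}
    \tE\inner{X}{v}^m
    =\int\inner{G}{b}^m\prod_{j=1}^k\inner{g_j}{b_j}^m\,d\nu^{\otimes L}.
    \label{eq:product}
  \end{equation}
  The integral is a finite sum, so we may take expectations inside it. The
  vectors $b$ and $b_j$ have unit length. By independence and
  \eqref{eq:sphere}, the expected integrand is the constant
  $(m-1)!!\prod_j\kappa_m(n_j)$. Since $\nu^{\otimes L}$ has total mass one,
  (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put $\ell_0:=s$. For $j\ge1$, the block lengths satisfy
  \begin{equation}
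    \gamma\ell_j=4\ell_{j-1},\qquad
    \sum_{1\le i<j}\ell_i\le2\ell_{j-1},\qquad
    \ell_{j-1}\ge sj,\qquad \ell_j\ge10j .
    \label{eq:lengths}
  \end{equation}

  \emph{Dimension.} We have $L\le2\ell_k$ and $4\log r\le r\le t^2$. Hence
  \[
    \log r^{2L}\le4\ell_k\log r\le s\,r^{12k+1}\le s\,t^{26k}\le\log d,
  \]
  so Definition~\ref{def:X} applies.

  \emph{True moments.} Fix $p$. We use two bounds on each factor. The first is
  $h_j(p)\le n_j$. The second is
  \[
    h_j(p)\le1+\theta_j\min\{p-1,n_j\}
    \le1+\theta_jn_j^{\gamma}(p-1)^{1-\gamma}
    =1+n_j^{-\gamma}(p-1)^{1-\gamma}.
  \]
  Let $F_j:=\prod_{i\le j}h_i(p)$ and $F_0:=1$. Apply the first bound to the
  blocks before $j$ and the second to block $j$. With \eqref{eq:lengths}, this
  gives
  \[
    F_j-F_{j-1}=F_{j-1}\bigl(h_j(p)-1\bigr)
    \le n_1\cdots n_{j-1}\,n_j^{-\gamma}(p-1)^{1-\gamma}
    \le r^{-2\ell_{j-1}}(p-1)^{1-\gamma}.
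  \]
  Since $\sum_jr^{-2\ell_{j-1}}\le\sum_{j\ge1}81^{-sj}\le9^{-s}$, we get
  $F_k\le1+9^{-s}(p-1)^{1-\gamma}$. Theorem~\ref{thm:general}(i) now gives
  \eqref{eq:true}.

  \emph{Subexponential norm.} Let $Z:=\inner{X}{v}$ with $\|v\|=1$. By
  \eqref{eq:true}, $\EE Z^{2p}\le(2p-1)!!\,p^p$. Using
  $(2p)!=2^pp!\,(2p-1)!!$ and $p^p\le e^pp!$, we obtain
  \[
    \EE\cosh(Z/2)\le1+\sum_{p\ge1}\frac{p^p}{8^p\,p!}\le\sum_{p\ge0}(e/8)^p\le2 .
  \]
  Hence $(\EE e^{|Z|/4})^2\le\EE e^{|Z|/2}\le2\,\EE\cosh(Z/2)\le4$. This shows
  that $\|X\|_{\psi_1}\le4$.

  \emph{Certified moments.} We have
  $\kappa_m(n)\ge(m-1)!!\,e^{-m^2/(4n)}$. Since $m<r$ and $n_j\ge r^{10j}$, we
  also have $\sum_jm^2/(4n_j)\le1$. By \eqref{eq:duality} and
  Theorem~\ref{thm:general}(ii),
  \[
    \sos_{m,t}(X)\ge e^{-1}\bigl((m-1)!!\bigr)^{k+1}.
  \]
  This implies \eqref{eq:false}, because $(m-1)!!\ge3$ for $m\ge4$.
\end{proof}

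\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
  Put $x:=\log\log d/(26\log t)$, so that the claimed lower bound is $e^x/3$. If
  $x<1$, a standard Gaussian vector has all three properties. Otherwise apply
  Theorem~\ref{thm:main} with $s=1$ and $k=\lfloor x\rfloor$. The true fourth
  moment is at most $3(10/9)^2<4$, and $\sos_{4,t}(X)\ge3^k\ge e^x/3$.
\end{proof}

\section{Proofs for Heavier Tails}
\label{app:heavier}

Both proofs use $k$ blocks of a common length $\ell$. We write $n:=r^\ell$ and
$\theta:=n^{-2\gamma}$. Since $\kappa_4(n)=3n/(n+2)\ge2$,
Theorem~\ref{thm:general}(ii) and \eqref{eq:variance} give
\begin{equation}
  \EE\,\tE\inner{X}{v}^4\ge2^k,\qquad \|S_v\|_{L^p}\le(1+\theta p)^k,
  \label{eq:equal}
\end{equation}
provided that $\log d\ge2k\ell\log r$.

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
  Choose $\ell:=\lceil\beta\log(\beta k)/(2\gamma\log r)\rceil$, so that
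  $\theta\le(\beta k)^{-\beta}$. The inequality $\log(1+x)\le\beta x^{1/\beta}$
  gives $k\log(1+\theta p)\le p^{1/\beta}$. Since $(2p-1)!!\le p^p$, each
  marginal $Z=\inner{X}{v}$ with $\|v\|=1$ satisfies
  \[
    \EE Z^{2p}\le\bigl(p\exp(p^{1/\beta})\bigr)^p .
  \]
  Apply Markov's inequality with $p=\lceil u^\beta\rceil$. There is an integer
  $u_\beta\ge1$, depending only on $\beta$, such that for all $u\ge u_\beta$,
  \[
    \PP(|Z|>e^u)\le\exp\bigl(-p\,(2u-\log p-p^{1/\beta})\bigr)
    \le\exp(-u^{\beta+1}/2).
  \]
  Summing over the events $e^u<|Z|\le e^{u+1}$ for integers $u\ge u_\beta$ gives
  \[
    \EE\,\Psi_\beta(|Z|)\le C_\beta
    :=1+\Psi_\beta(e^{u_\beta})+\sum_{u\ge u_\beta}\exp\bigl((u+2)^\beta-u^{\beta+1}/2\bigr)<\infty .
  \]
  The function $\Psi_\beta$ is convex on $[0,\infty)$ for every $\beta>1$
  \citep[Appendix~B]{tong2026high}. Hence $\EE\,\Psi_\beta(|Z|/C_\beta)\le1$,
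  and $\|X\|_{\Psi_\beta}\le C_\beta$.

  There is a constant $A=A(\beta,t)\ge2$ such that
  $2k\ell\log r\le Ak\log(k+1)$ for all $k\ge1$. For large $d$ we may therefore
  take $k:=\lfloor\log d/(A\log\log d)\rfloor$. The lower bound follows from
  \eqref{eq:equal} and \eqref{eq:duality}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
  Choose $\ell$, depending only on $q$ and $t$, so that $\theta q\le0.1$. Put
  $k:=\lfloor\log d/(2\ell\log r)\rfloor$ and $\lambda:=1.1^{-k}$. Let
  $Y:=\sqrt\lambda\,X+\sqrt{1-\lambda}\,z$, where $z\in\RR^d$ is an independent
  standard Gaussian. Then $Y$ is isotropic.

  For a unit vector $v$, the marginal $\inner{Y}{v}$ is conditionally Gaussian
  with variance $\lambda S_v+1-\lambda$. By \eqref{eq:equal}, this variance has
  $L^p$ norm at most $2$ for $p\le q$. This proves the moment bounds. As
  polynomials in $v$,
  \[
    \EE\inner{Y}{v}^4=\lambda^2\,\EE\inner{X}{v}^4+3(1-\lambda^2)\|v\|^4 .
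  \]
  Hence $\sos_{4,t}(Y)\ge\lambda^22^k\ge1.6^k$, which is at least $d^{\,c}$ for
  some $c=c(q,t)>0$ and all large $d$.
\end{proof}

\section{Proof of the Bound for Samples}
\label{app:samples}

Let $X$ be the vector of Theorem~\ref{thm:main} and let $\tE$ be given by
\eqref{eq:pseudo}. For $x\in\RR^d$ put $\Lambda(x):=\tE\inner{x}{v}^4$. This is
nonnegative, since $\inner{x}{v}^4$ is the square of a quadratic polynomial.

\begin{lemma}
  \label{lem:typical}
  We have $\PP(\Lambda(X)\ge3^k)\ge0.99$.
\end{lemma}

\begin{proof}
  Theorem~\ref{thm:general}(ii) and $n_j\ge9^{10j}$ give
  \[
    \EE\Lambda(X)=3^{k+1}\prod_{j=1}^k(1+2/n_j)^{-1}\ge0.999\cdot3^{k+1}.
  \]
  We now bound the second moment. Two jointly Gaussian standard variables with
  correlation $\rho$ have mixed moment
  $\EE[Z_1^4Z_2^4]=9\varphi(\rho)$, where
  $\varphi(\rho):=1+8\rho^2+\frac83\rho^4$. Square \eqref{eq:product}, using a
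  second copy $b'$ of $b$, and take expectations. By \eqref{eq:sphere},
  \begin{equation}
    \EE\Lambda(X)^2
    =c_0\,9^{k+1}\iint\varphi(\rho_1\cdots\rho_k)\prod_{j=1}^k\varphi(\rho_j)\,
    d\nu^{\otimes L}\,d\nu^{\otimes L},
    \label{eq:second}
  \end{equation}
  where $\rho_j:=\inner{b_j}{b_j'}$ and $c_0\in(0,1]$ is a constant.

  Let $\omega:=\inner{\sigma}{\sigma'}/r$ and
  $\tau_i:=\iint\omega^i\,d\nu(\sigma)\,d\nu(\sigma')$. Since $a_2=-1/(r-1)$,
  \[
    \tau_2=\frac{r+r(r-1)a_2^2}{r^2}=\frac1{r-1}\le\frac18 .
  \]
  On the cube, Lagrange's identity reads
  $1-\omega^2=r^{-2}\sum_{a<c}(\sigma_a\sigma'_c-\sigma_c\sigma'_a)^2$. Thus
  $\omega^8$ and the differences $\omega^i-\omega^{i+2}$ for $i\in\{2,4,6\}$ are
  sums of squares of polynomials of degree at most $4\le t$ in each of $\sigma$
  and $\sigma'$. Lemma~\ref{lem:nu}(i) gives
  $0\le\tau_8\le\tau_6\le\tau_4\le\tau_2$.

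  Each $\rho_j$ is a product of $\ell_j$ copies of $\omega$ in separate
  variables. For $i\in\{2,4,6,8\}$, the integral of $\rho_j^i$ is therefore
  $\tau_i^{\ell_j}$. It lies in $[0,\zeta_j]$ with $\zeta_j:=8^{-10j}$. Expand
  the integrand of \eqref{eq:second} into monomials, whose integrals factor over
  $j$. The nonconstant coefficients of $\varphi$ are positive and sum to less
  than $11$. Treating the constant term of $\varphi(\rho_1\cdots\rho_k)$
  separately from the other two, we obtain
  \[
    9^{-(k+1)}\,\EE\Lambda(X)^2
    \le\prod_{j=1}^k(1+11\zeta_j)+11\prod_{j=1}^k(12\zeta_j)\le1.001 .
  \]
  The variance of $3^{-(k+1)}\Lambda(X)$ is thus at most $0.003$. Chebyshev's
  inequality gives
  \[
    \PP(\Lambda(X)<3^k)\le\frac{0.003}{(0.999-1/3)^2}<0.01. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
  Substitute linear forms in $v$ for $a$ and $c$ in the identities
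  \[
    (a+c)^4+(a-c)^4-2a^4=12a^2c^2+2c^4,\qquad
    8a^4+8c^4-(a-c)^4=(a+c)^4+6(a^2-c^2)^2 .
  \]
  Both right-hand sides are sums of squares of quadratics. Applying $\tE$ gives,
  for all $x,y,\mu\in\RR^d$,
  \begin{align}
    \Lambda(x+y)+\Lambda(x-y)&\ge2\Lambda(x), \label{eq:plusminus}\\
    \Lambda(x-\mu)+\Lambda(y-\mu)&\ge\tfrac18\Lambda(x-y). \label{eq:center}
  \end{align}

  Call the pair of indices $\{2i-1,2i\}$ \emph{good} if
  $\Lambda(X_{2i-1}-X_{2i})\ge3^k$. By \eqref{eq:plusminus} and
  Lemma~\ref{lem:typical}, with probability at least $0.99$ one of the two
  numbers $\Lambda(X_1\pm X_2)$ is at least $3^k$. They have the same law,
  because $X$ is symmetric. So each of the $N/2$ pairs is good with probability
  at least $0.45$, independently of the others. By Hoeffding's inequality, at
  least $0.2N$ pairs are good with probability at least $1-e^{-N/400}$.

  Suppose that this event occurs, and fix $y_1,\dots,y_N$ and $\mu$ as in the
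  theorem. At most $0.1N$ pairs contain a changed point, so at least $0.1N$ good
  pairs are unchanged. Using \eqref{eq:duality}, $\Lambda\ge0$ and
  \eqref{eq:center}, we conclude that
  \[
    \sos_{4,t}(Y-\mu)\ge\frac1N\sum_{i=1}^N\Lambda(y_i-\mu)
    \ge0.1\cdot\frac{3^k}{8}=\frac{3^k}{80}. \qedhere
  \]
\end{proof}

\end{document}
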